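# How Much Self-Training Can Help: The Exact Value of Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training refits a model to its own predictions on unlabeled inputs. High-dimensional analyses have computed the risk of particular schemes, usually with new inputs in every round. We determine the smallest risk that any method can reach with a given pool of inputs, and we show that self-training reaches it. The setting is Gaussian linear regression with a general covariance and signal, where the dimension, the number of labels and the pool size grow proportionally. Our lower bound is the root of one scalar equation. It holds for every rotation-equivariant learner, linear or not, and for every learner on average over rotations. A tuning-free procedure that self-trains on two reused batches attains it on every instance.

A dichotomy follows. If the signal is spread evenly over the covariance spectrum, ridge regression is optimal and unlabeled data are worthless. Otherwise self-training strictly beats optimally tuned ridge, and no finite pool ratio exhausts the benefit of unlabeled data. In the spiked model we obtain an explicit exchange rate between labeled and unlabeled samples, and ordinary self-training becomes optimal once its pseudo-labels are multiplied by a constant larger than one.

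## 1 Introduction

A student trained on pseudo-labels receives no new labels, yet it often outperforms its teacher. Wu, Yang and Sun (2026) explain this in overparameterized linear regression. Each round acts as a spectral filter that removes noise and some signal, so the risk can fall and then rise. Their analysis draws an independent batch in every round. They leave open what happens when data are reused, and whether the advantage over tuned ridge regression seen in their simulations can be proved.

Both questions belong to a larger one, which the risk curve of a single algorithm cannot answer:

> *How much is a pool of unlabeled inputs worth, and can self-training extract all of it?*

Our answer rests on the following picture. A learner with no preferred coordinate system sees the pool only through its Gram matrix. Expand the vector of all labels, observed and hidden, in the eigenvectors of that matrix. We prove that, for the purpose of prediction, the coefficients behave like independent Gaussians whose variance is an explicit function of the eigenvalue. Semi-supervised regression thereby becomes Gaussian interpolation. A round of self-training on the whole pool supplies the spectral filtering that this interpolation needs, and a round on the labeled inputs supplies the restriction to observed labels.

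We make four contributions.

1. We prove an exact lower bound on the risk of semi-supervised learners, with no restriction on their form or running time (Theorem 4.2).
2. We show that self-training with reused data attains the bound without knowing the covariance, the signal or the noise level (Theorem 4.3).
3. We characterize when self-training beats optimally tuned ridge and when unlabeled data help (Theorem 4.4).
4. We solve the spiked model explicitly and show that sharpened pseudo-labels are optimal there (Theorems 3.1 and 3.2).

### Related Work

**Self-training and self-distillation.** Oymak and Gulcu (2020) and Takahashi (2022) analyze self-training on Gaussian mixtures. Pareek, Du and Oh (2024) show that repeated self-distillation can match the best member of a family of linear estimators in fixed design. Dang, Patil and Rinaldo (2026) give strict improvements over a ridge teacher, with precise asymptotics. The closest optimality result is that of Lecoiu, Mukherjee and Sur (2026), who prove that self-distillation is optimal among spectral shrinkage estimators in spiked models. From this literature we take the idea that combinations of ridge rounds realize general filters. Our comparison class contains all equivariant learners, and our optimal rule involves two sample covariances that do not commute.

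**The value of unlabeled data.** In fixed dimension, unlabeled data improve on least squares to first order only under misspecification (Chakrabortty and Cai, 2018). Lelarge and Miolane (2019) compute the semi-supervised Bayes risk of an isotropic two-component Gaussian mixture. Wu and Xu (2020) find the best weighted ridge penalty when the population covariance is available, which corresponds to our limit of an infinite pool. To our knowledge, no exact limit was known for regression with a finite pool and a general covariance.

**Random matrix tools.** The function $\kappa$ below comes from the eigenvector overlap formula of Ledoit and Péché (2011). Lemma E.1 is a weak form of the anisotropic local law of Knowles and Yin (2017), which we prove directly to avoid regularity assumptions. Lemma E.2 is a variant of known formulas for random projections (Hastie et al., 2022; LeJeune et al., 2024). Invariance under rotations of nearby eigenvectors is a familiar heuristic in physics (Foini and Kurchan, 2019). Our lower bound rests on a quantitative version of it, proved by convexity.

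## 2 Preliminaries

### 2.1 The linear model and prediction risk

The pool consists of $N$ independent inputs $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, which form the rows of $X$. Their labels are

$$y_i=x_i^\top\beta+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2),$$

with independent noise. Only the labels in $L=\{1,\dots,n\}$ are observed. We write $U$ for the remaining indices and $X_L$ for the labeled rows.

A *learner* is any measurable, possibly randomized, rule that maps $(X,y_L)$ to a predictor $\hat f:\mathbb R^p\to\mathbb R$. Its risk is

$$\mathcal R(\hat f)=\mathbb E_{x\sim\mathcal N(0,\Sigma)}\big(\hat f(x)-x^\top\beta\big)^2 .$$

A learner is *equivariant* if rotating the pool and the test input by the same orthogonal matrix leaves the law of its prediction unchanged. Examples include ridge and principal component regression, kernel and graph methods built from inner products, and networks with an isotropic Gaussian first layer trained by gradient descent.

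### 2.2 Self-training with reused data

We use the update of Wu, Yang and Sun, but every batch is either the labeled inputs or the whole pool. In place of a stopping time we select a linear combination of checkpoints, as in stacking (Breiman, 1996).

**Algorithm 1** (depth $T$).

1. Set aside $\lceil\sqrt n\rceil$ labeled points for validation, and delete them from $X_L$, $y_L$ and $X$.
2. Fit $\hat\beta_0=(X_L^\top X_L+NI)^{-1}X_L^\top y_L$.
3. For every schedule $(X_1,\dots,X_T)\in\{X_L,X\}^T$ and $t=1,\dots,T$, set
$$Y_t=X_t\hat\beta_{t-1},\qquad \hat\beta_t=(X_t^\top X_t+NI)^{-1}X_t^\top Y_t .$$
4. Output the linear combination of all checkpoints with the least squared error on the validation points.

The algorithm is equivariant and uses fewer than $2^{T+1}$ ridge fits.

### 2.3 Assumptions

**Assumption 2.1 (Proportional growth).** As $N\to\infty$, $p/n\to\rho\in(0,\infty)$ and $n/N\to\alpha\in(0,1)$. We put $\gamma=\alpha\rho=\lim p/N$. The noise variance $\sigma^2>0$ is fixed.

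**Assumption 2.2 (Spectrum and signal).** The eigenvalues $\ell_j$ of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. With $u_j$ the eigenvectors,

$$\frac1p\sum_j\delta_{\ell_j}\to H,\qquad \sum_j(u_j^\top\beta)^2\delta_{\ell_j}\to G$$

weakly, where $G$ is a finite nonzero measure.

Both assumptions hold throughout. The signal is deterministic. The measure $G$ need not be absolutely continuous with respect to $H$, so spikes are allowed.

## 3 Warm-up: The Spiked Covariance Model

Let $\Sigma=I+(s-1)u_1u_1^\top$ and $\beta=ru_1$, with $s>1$. The zero predictor has risk $r^2s$. Put $\theta=s-1$ and $\eta=\sigma^2/(r^2s)$. We write $\mathcal R^*$ for the optimal limiting risk, identified in Section 4.

### 3.1 The exchange rate between labels and inputs

**Theorem 3.1 (Optimal risk in the spiked model).** We have $\mathcal R^*=r^2s\,q$, where $q$ is the unique solution in $(0,1)$ of

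$$\frac1\gamma\,\theta^2q+\frac1\rho\,\frac{q(1+\theta q)^2}{(1-q)(q+\eta)}=1. \tag{1}$$

Since $1/\gamma\approx N/p$ and $1/\rho\approx n/p$, the pairs $(n,N)$ that achieve a given risk lie on a straight line. For example, take $s=3$, $r=\sigma=1$ and $p=2n$. Then $q\approx0.23$ as $N/n\downarrow1$, and $q\approx0.046$ at $N=10n$.

Equation (1) also gives $q\le\gamma/\theta^2$, so the optimal risk vanishes at rate $p/N$ as the pool grows. For comparison, the ridgeless scheme in Theorem 3.2 of Wu, Yang and Sun has relative risk at least $(\rho-1)^2/(s+\rho-1)^2$, however many fresh batches it consumes.

### 3.2 Sharpened pseudo-labels

A common form of self-training fits labels and pseudo-labels together. Starting from $\hat\beta_0=0$, let

$$\hat\beta_t=\arg\min_b\ \|y_L-X_Lb\|^2+\|a\,X\hat\beta_{t-1}-Xb\|^2+N\lambda\|b\|^2. \tag{2}$$

For $a=1$ the iterates converge to ordinary ridge regression, so the pool contributes nothing in the limit. Taking $a>1$ is a regression analogue of the sharpening step in MixMatch (Berthelot et al., 2019).

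**Theorem 3.2 (Sharpening is optimal).** Let $\omega_s=s(1+\gamma/\theta)$, $a=1+\theta\eta$ and $\lambda=\theta\eta(\omega_s+\delta)$. Set aside validation points as in Algorithm 1, run (2) for $T$ rounds, and let $\hat\beta$ be the scalar multiple of $\hat\beta_T$ with the least validation error. For every $\epsilon>0$ there are $\delta>0$ and $T$, independent of the dimension, such that

$$\limsup\mathbb E\,\mathcal R(\hat\beta)\le\mathcal R^*+\epsilon .$$

The fixed point of (2) rewards large predictions on the pool. Feofanov, Tiomoko and Virmaux (2023) study a classifier of this form. Here the right amount of that reward matches every equivariant learner.

## 4 Main Results

### 4.1 The deterministic limit

Let $K=XX^\top/N$. Its eigenvalue distribution converges to a probability measure $\nu$ whose Stieltjes transform $m(z)=\int(\omega-z)^{-1}d\nu(\omega)$ satisfies

$$1+zm=\gamma\int\frac{\ell m}{1+\ell m}\,dH(\ell). \tag{3}$$

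This requires only weak convergence of the population spectrum (Silverstein and Bai, 1995). The function $m$ extends continuously from the upper half-plane $\mathbb C^+$ to $\mathbb R\setminus\{0\}$, where $\nu$ has density $\operatorname{Im}m/\pi$ (Silverstein and Choi, 1995). Thus $\nu$ is carried by $\{0\}$ and the open set $\mathcal B=\{\omega>0:\operatorname{Im}m(\omega)>0\}$.

**Definition 4.1 (Label profile and optimal risk).** Set $\kappa(0)=0$ and

$$\kappa(\omega)=\int\frac{\ell\,dG(\ell)}{|1+\ell\,m(\omega)|^2}\quad(\omega\in\mathcal B),\qquad c(\omega)=\sigma^2+\kappa(\omega).$$

Define $\mathcal R^*=v^*-\sigma^2$, where $v^*$ is the unique positive solution of

$$\int\frac{v}{\alpha\,c(\omega)+(1-\alpha)v}\,d\nu(\omega)=1. \tag{4}$$

The solution exists because the left side increases strictly from $0$ to $1/(1-\alpha)$. The number $c(\omega)$ is the variance of the full label vector along eigenvectors of $K$ with eigenvalue near $\omega$.

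### 4.2 Self-training attains the fundamental limit

**Theorem 4.2 (Lower bound).** Let $O$ be a Haar orthogonal matrix, unknown to the learner, and generate the data from $(O\Sigma O^\top,O\beta)$. Every sequence of learners satisfies

$$\liminf\mathbb E\,\mathcal R(\hat f)\ge\mathcal R^*,$$

where the expectation includes $O$. In particular, every sequence of equivariant learners satisfies this bound on the instance $(\Sigma,\beta)$ itself.

The learner may depend on $H$, $G$ and $\sigma$. Some symmetry is necessary in any such bound, since a constant learner could output $\beta$.

**Theorem 4.3 (Optimality of self-training).** If $T\to\infty$ and $2^T=o(\sqrt n)$, the output of Algorithm 1 satisfies

$$\mathbb E\,\mathcal R(\hat\beta)\to\mathcal R^*.$$

For every $\epsilon>0$, some depth $T$ independent of the dimension gives $\limsup\mathbb E\,\mathcal R(\hat\beta)\le\mathcal R^*+\epsilon$.

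Hence $\mathcal R^*$ is the limiting minimax risk over the rotations of an instance, and one algorithm attains it for all instances.

### 4.3 When self-training helps

Fix $(\rho,H,G,\sigma)$ and write $\mathcal R^*(\alpha)$, so that smaller $\alpha$ means a larger pool. Let $\mathcal R_{\rm ridge}$ be the infimum over positive penalties of the limiting ridge risk. Let $g$ be the density of the absolutely continuous part of $G$ with respect to $H$. Define $\mathcal R_\infty$ by

$$\mathcal R_\infty=\Lambda(\sigma^2+\mathcal R_\infty),\qquad \Lambda(v)=\int\frac{\rho v\,\ell g(\ell)}{\rho v+\ell g(\ell)}\,dH(\ell). \tag{5}$$

The solution is unique because $(\sigma^2+\Lambda(v))/v$ decreases strictly from $\infty$ to $0$.

**Theorem 4.4 (Dichotomy).** The function $\mathcal R^*(\alpha)$ is nondecreasing and tends to $\mathcal R_\infty$ as $\alpha\downarrow0$. Moreover:

1. If $G$ is a multiple of $H$, then $\mathcal R_\infty=\mathcal R^*(\alpha)=\mathcal R_{\rm ridge}$ for all $\alpha\in(0,1)$.
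2. Otherwise, $\mathcal R_\infty<\mathcal R^*(\alpha)<\mathcal R_{\rm ridge}$ for all $\alpha\in(0,1)$.
3. $\mathcal R_\infty=0$ if and only if $G$ and $H$ are mutually singular.

The signal therefore need not favor strong eigendirections. Any departure from an even spread can be exploited, including a preference for weak directions.

## 5 Conclusions and Discussion

We determined the value of a finite unlabeled pool in high-dimensional Gaussian regression and showed that self-training with reused data extracts all of it. This also settles when self-training can beat tuned ridge regression: exactly when the signal is unevenly spread over the spectrum.

The results are asymptotic, and we give no bound on the depth needed for a prescribed accuracy in Theorem 4.3. The lower bound uses Gaussian inputs. It does not prevent a method with a preferred basis, such as the lasso, from doing better at particular orientations. Extending the reduction in Appendix B to hard labels is a natural next problem.

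---

# Appendix

The technical lemmas in Appendix E use only the setup below and can be read first.

**Notation and setup.** Put $S=X^\top X/N$, $S_L=X_L^\top X_L/N$ and $b_0=X_L^\top y_L/N$. Let $\omega_1\ge\omega_2\ge\cdots$ be the nonzero eigenvalues of $K$, followed by zeros. All moments of $\|K\|$, $\|y\|/\sqrt N$ and $\|b_0\|$ are bounded, and $\|K\|\le C_0$ outside an event of exponentially small probability. Changing $n$ or $N$ by $o(N)$ affects none of our limits. We use this when deleting validation points or adjoining a test point.

Lebesgue measure on matrices is invariant under left and right rotations. We may therefore write $X=W\Delta V^\top$, where $\Delta$ is rectangular diagonal with entries $\sqrt{N\omega_j}$ and $W$ is Haar and independent of $(\omega,V)$. Given $\omega$, the matrix $V=(V_1,\dots,V_p)$ has density

$$\pi_\omega(V)=\exp\Big(-\frac N2\sum_{j\le p}\omega_jV_j^\top\Sigma^{-1}V_j-\psi(\omega)\Big) \tag{6}$$

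with respect to Haar measure, where $\psi$ is the log-normalizer. Put $w_j=V_j^\top\beta$, with $w_j=0$ for $j>p$. Then

$$y=W\xi,\qquad \xi_j=\sqrt{N\omega_j}\,w_j+\sigma\zeta_j, \tag{7}$$

where $\zeta\sim\mathcal N(0,I_N)$ is independent of $(W,\omega,V)$.

For a positive function $f$ and $F=f(K)$, define

$$\hat y^f=F_{UL}F_{LL}^{-1}y_L,\qquad \operatorname{Sch}(f)=F_{UU}-F_{UL}F_{LL}^{-1}F_{LU}.$$

Let $\tau=\tau(f)$ solve $\int\frac{\tau}{f+\tau}\,d\nu=1-\alpha$. With $\mu=c\nu+\mu_{\rm out}$ as in Lemma E.1, put

$$v(f)=\frac{\alpha\tau}{1-\alpha},\qquad \mathcal E(f)=v(f)\,\frac{\int(f+\tau)^{-2}\,d\mu}{\int f(f+\tau)^{-2}\,d\nu}.$$

Equation (4) says that $v^*=v(c)$.

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

**Step 1: The profile.** Here $H=\delta_1$ and $G=r^2\delta_s$, and (3) reads $zm^2+(z+1-\gamma)m+1=0$. On $\mathcal B$ the two roots are conjugate, so $|m|^2=1/\omega$ and $2\operatorname{Re}m=-(\omega+1-\gamma)/\omega$. Hence $|1+sm|^2=\theta(\omega_s-\omega)/\omega$. With $A=r^2s/\theta$,

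$$c(\omega)=\sigma^2+\frac{A\omega}{\omega_s-\omega}\qquad\text{on }\mathcal B\cup\{0\}. \tag{8}$$

Note that $\omega_s=1+\gamma+\theta+\gamma/\theta\ge(1+\sqrt\gamma)^2$, the right edge of $\nu$.

**Step 2: Solving (4).** Write $v=v^*$, $t=\mathcal R^*/A$, $D=v-\alpha At$ and $B=D-\alpha A$. The affine function

$$d(\omega)=D\omega_s-B\omega=(\omega_s-\omega)\big(\alpha c(\omega)+(1-\alpha)v\big)$$

is positive on $[0,\omega_s]$. The integrals $I_k=\int\omega^kd(\omega)^{-1}\,d\nu$ satisfy

$$D\omega_sI_0-BI_1=1,\qquad v(\omega_sI_0-I_1)=1,\qquad I_1(1-BI_0)=\gamma I_0 .$$

The first identity says that $\nu$ has mass one, and the second is (4). The third is (3) at $z=D\omega_s/B$, where $m=-BI_0$ and $1+zm=-BI_1$. If $B=0$, it is the identity $\int\omega\,d\nu=\gamma$.

The first two identities give $I_1=t/v$ and $I_0=(1+t)/(v\omega_s)$. Substituting in the third,

$$(\theta-t)(\gamma/\theta-t)=\alpha At(1+t)^2/v .$$

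Since $t=\theta q$, this is

$$(1-q)(\gamma-\theta^2q)=\frac{\alpha q(1+\theta q)^2}{q+\eta}.$$

**Step 3: The root.** We have $v>\sigma^2$ because $c>\sigma^2$ on $\mathcal B$. Jensen's inequality in (4) gives $v\le\int c\,d\nu\le\mu(\mathbb R)=\sigma^2+r^2s$. Thus $0<q\le1$, and the last display excludes $q=1$. It rearranges to (1), whose left side increases strictly on $(0,1)$. ∎

### A.2 Proof of Theorem 3.2

**Step 1: The fixed point.** By Baik and Silverstein (2006), $\|S\|$ tends to $\omega_s$ if $\theta>\sqrt\gamma$ and to $(1+\sqrt\gamma)^2$ otherwise. So $\mathcal A=\{\|S\|\le\omega_s+\delta/2\}$ has probability tending to one.

On $\mathcal A$ put $\Omega=\lambda I-(a-1)S\succ0$, $M=S_L+\Omega$ and $\bar\beta=M^{-1}b_0$. By (2),

$$\hat\beta_t-\bar\beta=(S_L+S+\lambda I)^{-1}aS\,(\hat\beta_{t-1}-\bar\beta).$$

Also $aS\preceq\varrho\,(S_L+S+\lambda I)$, where $\varrho=\max_{0\le\omega\le\omega_s+\delta/2}a\omega/(\omega+\lambda)<1$. Therefore $\|\hat\beta_T-\bar\beta\|\le C_\delta\varrho^T\|b_0\|$ on $\mathcal A$.

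**Step 2: Its error on the pool.** Let $f_\delta(\omega)=\sigma^2+A\omega/(\omega_s+\delta-\omega)$ for $\omega\le\omega_s+\delta/2$, and extend it by a constant. Since $a-1=\sigma^2/A$, on $\mathcal A$ we have $f_\delta(K)=\sigma^2(I+X\Omega^{-1}X^\top/N)$. The Woodbury identity gives $\hat y^{f_\delta}=X_U\bar\beta$.

The Stieltjes transform of $\mu$ is $\sigma^2m+r^2sm/(1+sm)$. It extends continuously to every $\omega>0$ with $m(\omega)\ne-1/s$, and by (3) this includes every $\omega\ne\omega_s$. It is real at such points outside $\mathcal B$. Hence $\mu_{\rm out}$ is carried by $\{\omega_s\}$. By (8) and Lemma E.3, $\mathcal E(f_\delta)\to v^*$ as $\delta\downarrow0$.

**Step 3: Its error on a new input.** Adjoin the test input $x$ to the pool as an unlabeled row. When $\|S+xx^\top/N\|\le\omega_s+\delta/2$, the Sherman–Morrison formula shows that the coordinate of $\hat y^{f_\delta}$ at $x$ is $\chi_x\,x^\top\bar\beta$, where

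$$\chi_x=\big(1-(a-1)x^\top M^{-1}x/N\big)^{-1}\in[1,C_\delta].$$

Since $x^\top M^{-1}x/N-\operatorname{tr}(\Sigma M^{-1})/N\to0$ in probability, we may replace $\chi_x$ by a bounded scalar $\chi$ that does not depend on $x$. The variable $\chi\mathbf 1_{\mathcal A}x^\top\bar\beta$ has bounded fourth moment. Lemma E.2 and exchangeability of the unlabeled rows then give

$$\limsup\mathbb E\,\mathcal R(\chi\mathbf 1_{\mathcal A}\bar\beta)\le\mathcal E(f_\delta)-\sigma^2 .$$

Choose $\delta$ small and then $T$ large, and apply Lemma E.4 to the span of $\hat\beta_T$. ∎

## B Proof of Theorem 4.2

**Step 1: Reduction to the Gram matrix.** Enlarge the pool by one unlabeled point. For each $i\in U$, run the learner without row $i$ and evaluate its predictor at that row. The resulting vector $\hat y$ satisfies

$$\mathbb E\|\hat y-y_U\|^2/|U|=\sigma^2+\mathbb E\,\mathcal R(\hat f).$$

The inputs seen by the learner are $XO^\top$, where $X$ is drawn from the unrotated instance. The law of $XO^\top$ given $(X,y)$ depends only on $K$. Hence $\hat y$ is a function of $K$, $y_L$ and independent randomness. We bound the error of every such function.

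**Step 2: Blocks of eigenvalues.** Fix a finite union $J\subset\mathcal B$ of disjoint compact intervals, and put $c_J=\sigma^2+\kappa\mathbf 1_J$. Partition $J$ into intervals $I_b$ with lengths between $N^{-2/3}$ and $2N^{-2/3}$. Define

$$B_b=\{j:\omega_j\in I_b\},\qquad k_b=|B_b|,\qquad r_b^2=\sum_{j\in B_b}w_j^2 .$$

On $J$ the density of $\nu$ is bounded above and below, and $\kappa$ is continuous. By Lemma E.1(b), there is a deterministic sequence $\delta_N\to0$ such that the event

$$\mathcal G=\Big\{1\le k_b\le CN^{1/3}\ \text{ and }\ \big|N\omega_jr_b^2/k_b-\kappa(\omega_j)\big|\le\delta_N\ \text{ for all }b\text{ and }j\in B_b\Big\}$$

has probability tending to one. Fix $\epsilon>0$ and let

$$E=\big\{\|\hat y-y_U\|^2\le\operatorname{tr}\operatorname{Sch}(c_J)-\epsilon N\big\}.$$

We show that $\mathbb P(E\cap\mathcal G)\to0$. Condition on a spectrum $\omega$ that satisfies the bounds on $k_b$.

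**Step 3: Approximate rotation invariance within blocks.** Let $\bar\omega$ be obtained from $\omega$ by averaging within each block. The function $\psi$ in (6) is convex and symmetric, and

$$\partial_j\psi(\omega)=-\frac N2a_j,\qquad a_j=\mathbb E_{\pi_\omega}V_j^\top\Sigma^{-1}V_j\in[0,\|\Sigma^{-1}\|].$$

Convexity and symmetry have two consequences. First, $\psi(\bar\omega)\le\psi(\omega)$, because $\bar\omega$ is an average of permutations of $\omega$. Second, monotonicity of $\nabla\psi$ under a transposition gives $(\omega_i-\omega_j)(a_i-a_j)\le0$. Thus $a_j$ is monotone along the positive eigenvalues, which are almost surely distinct. Its oscillations over the blocks therefore sum to at most $\|\Sigma^{-1}\|$.

The differences $\bar\omega_j-\omega_j$ sum to zero in each block, so

$$\begin{aligned}\mathrm{KL}(\pi_\omega\|\pi_{\bar\omega})&=\psi(\bar\omega)-\psi(\omega)+\frac N2\sum_ja_j(\bar\omega_j-\omega_j)\\&\le\frac N2\sum_bk_b\,|I_b|\max_{i,j\in B_b}|a_i-a_j|\le CN^{2/3}.\end{aligned} \tag{9}$$

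Let $\mathbb Q$ be the law obtained by drawing $V$ from $\pi_{\bar\omega}$ and changing nothing else. In particular, $K$ and (7) still use $\omega$. Then (9) bounds the divergence of $\mathbb P(\cdot\mid\omega)$ from $\mathbb Q$.

**Step 4: Comparison with Gaussian labels.** Work under $\mathbb Q$. Condition further on $W$, the learner's randomness, the radii $r_b$, and all $w_j$ outside the blocks. Suppose that these values lie in $\mathcal G$. The event $E$ now has the form $\{\xi\in\mathcal S\}$ for a fixed set $\mathcal S$.

The law $\pi_{\bar\omega}$ is invariant under rotations of the columns within each block. We may therefore write $w_{B_b}=r_bZ_b/\|Z_b\|$ with independent standard Gaussian vectors $Z_b=(Z_j)_{j\in B_b}$. Define

$$\xi'_j=\sqrt{\kappa(\omega_j)}\,Z_j+\sigma\zeta_j\quad\text{inside the blocks},\qquad \xi'_j=\xi_j\quad\text{outside}.$$

Then $y'=W\xi'$ is Gaussian with covariance $c_J(K)$. Given $y'_L$, the vector $y'_U$ is Gaussian with covariance $\operatorname{Sch}(c_J)$, whose operator norm is bounded. By Anderson's inequality, among balls of a given radius it is most likely to lie in the one centered at its mean. The Hanson–Wright inequality now gives

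$$\mathbb Q(\xi'\in\mathcal S)\le2e^{-c_1N},$$

where $c_1>0$ depends only on $\epsilon$ and $\max c_J$.

The shift $\xi-\xi'$ does not depend on $\zeta$. By the definition of $\mathcal G$,

$$\|\xi-\xi'\|\le C\Big(\sum_b(\|Z_b\|-\sqrt{k_b})^2\Big)^{1/2}+o(\sqrt N).$$

The square root is a 1-Lipschitz function of $Z$. Its second moment is at most twice the number of blocks, which is $O(N^{2/3})$. By Gaussian concentration, for each fixed $\delta>0$ the event $\|\xi-\xi'\|^2>\delta N$ has probability at most $e^{-c_2N}$ for large $N$, with $c_2=c_2(\delta)>0$.

Given $Z$, the likelihood ratio between the laws of $\xi$ and $\xi'$ has second moment $\exp(\|\xi-\xi'\|^2/\sigma^2)$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb Q(\xi\in\mathcal S)\le e^{-c_2N}+e^{\delta N/(2\sigma^2)}\,\mathbb Q(\xi'\in\mathcal S)^{1/2}.$$

Take $\delta=c_1\sigma^2/2$ and remove the conditioning of this step. We obtain $\mathbb Q(E\cap\mathcal G)\le e^{-c_3N}$ for some $c_3>0$ and all large $N$.

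**Step 5: Return to the true law.** Data processing for relative entropy, together with (9), gives

$$\mathbb P(E\cap\mathcal G\mid\omega)\le\frac{CN^{2/3}+\log2}{c_3N}\to0 .$$

Since $\epsilon$ is arbitrary, Lemma E.2(a) yields $\liminf\mathbb E\|\hat y-y_U\|^2/|U|\ge v(c_J)$. Finally let $J$ increase to $\mathcal B$. Then $c_J\uparrow c$ $\nu$-almost everywhere, so $v(c_J)\uparrow v^*$. ∎

## C Proof of Theorem 4.3

Let $\mathcal V_T$ be the span of the checkpoints. These spaces increase with $T$ and have dimension below $2^{T+1}$. By Theorem 4.2 and Lemma E.4, it suffices to find, for each $\epsilon>0$, a fixed $T$ with

$$\limsup\mathbb E\min_{b\in\mathcal V_T}\mathcal R(b)\le\mathcal R^*+3\epsilon. \tag{10}$$

**Step 1: A polynomial predictor on the pool.** By Lemma E.3, choose a bounded continuous $f\ge\sigma^2$ with $\mathcal E(f)<v^*+\epsilon$. Adjoin the test input $x$ as an unlabeled row $i$. Let $K_+$ be the enlarged Gram matrix and $\Pi$ the coordinate projection onto $L$. Then $\hat y^f$ consists of the unlabeled coordinates of

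$$f(K_+)\,\big(\Pi f(K_+)\Pi+I-\Pi\big)^{-1}\Pi y .$$

The inverted matrix has spectrum in a fixed compact subset of $(0,\infty)$. Apply the Weierstrass theorem to the inverse and then to $f$. On $\{\|K_+\|\le C_0\}$, the matrix acting on $\Pi y$ is then approximated in operator norm, to any accuracy, by a fixed polynomial $P$ in the noncommuting matrices $K_+$ and $\Pi$. The complementary event is negligible by the moment bounds.

Put $\tilde y=P(K_+,\Pi)\Pi y$. By Lemma E.2(b) and exchangeability of the unlabeled rows, a suitable $P$ gives

$$\limsup\mathbb E(\tilde y_i-y_i)^2\le v^*+2\epsilon .$$

**Step 2: The predictor is asymptotically linear in $x$.** Row $i$ of $\Pi$ is zero. Each monomial that contributes to $\tilde y_i$ therefore has the form

$$x^\top B_1\cdots B_k\,b_0,\qquad B_j\in\{S_L,\ S+xx^\top/N\}.$$

Expanding the rank-one terms gives a finite sum of expressions

$$\Big(\prod_l\frac{x^\top A_lx}{N}\Big)\,x^\top Ab_0,$$

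where $A$ and the $A_l$ are possibly empty products of $S$ and $S_L$. These matrices and $b_0$ are independent of $x$. Thus $x^\top A_lx/N-\operatorname{tr}(\Sigma A_l)/N$ is $O(N^{-1/2})$ in every $L^q$, and all factors have bounded moments.

Replacing the quadratic forms by traces gives $\tilde y_i=x^\top\tilde\beta+o(1)$ in $L^2$. Here $\tilde\beta$ is a linear combination of a fixed finite list of vectors $Ab_0$, with coefficients that are independent of $x$ and have bounded moments. Hence $\limsup\mathbb E\,\mathcal R(\tilde\beta)\le\mathcal R^*+2\epsilon$.

**Step 3: Self-training spans these vectors.** A round multiplies the current model by $Q=(S+I)^{-1}S$ or by $Q_L=(S_L+I)^{-1}S_L$. Moreover,

$$S=\sum_{k\ge1}Q^k,\qquad S_L=\sum_{k\ge1}Q_L^k,\qquad b_0=\sum_{k\ge0}Q_L^k\hat\beta_0 .$$

On $\{\|S\|\le C_0\}$ these series converge geometrically with ratio at most $C_0/(1+C_0)$. For each fixed product $A$, truncating them shows that $\operatorname{dist}(Ab_0,\mathcal V_T)/\|b_0\|\to0$ as $T\to\infty$, uniformly in the dimension. On the complementary event use $0\in\mathcal V_T$. This proves (10). ∎

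## D Proof of Theorem 4.4

A learner may ignore part of its pool, so monotonicity follows from Theorems 4.2 and 4.3. Part 3 follows from (5), since $\Lambda$ vanishes exactly when $g=0$ $H$-almost everywhere. Write $\tau=\tau(c)$ below.

**Step 1: Comparison with ridge.** Ridge predictions equal $\hat y^f$ for $f(\omega)=\omega+\lambda$. Truncating $f$ above $C_0$ has negligible effect, so the limiting ridge risk is $\mathcal E(f)-\sigma^2$.

The functional $\mathcal E$ is unchanged when $f$ is multiplied by a constant. Normalize so that $\tau(f)=\tau$. Then $\int(f+\tau)^{-1}d\nu=\int(c+\tau)^{-1}d\nu$, and the definition of $\mathcal E$ gives

$$\Big(\frac{\mathcal E(f)}{v^*}-1\Big)\int\frac{f\,d\nu}{(f+\tau)^2}=\int\frac{d\mu_{\rm out}}{(f+\tau)^2}+\int\frac{(c-f)^2\,d\nu}{(f+\tau)^2(c+\tau)}. \tag{11}$$

Suppose that $\mathcal R_{\rm ridge}=\mathcal R^*$, and take normalized affine functions $f_k$ with $\mathcal E(f_k)\to v^*$. The integral on the left is at most $1/(4\tau)$, so both terms on the right tend to zero. Along a subsequence, $f_k\to c$ $\nu$-almost everywhere. The coefficients of $f_k$ therefore converge, and the first term then forces $\mu_{\rm out}=0$. Hence $\mu=(a\omega+b)\nu$ for some constants $a,b$.

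By Lemma E.1(a) and (3), this identity is equivalent to

$$\int\frac{\ell}{1+\ell m}\,d(G-a\gamma H)(\ell)=b-\sigma^2 \tag{12}$$

for all $m$ in the open set $m(\mathbb C^+)$, and hence for all $m\in\mathbb C^+$. Letting $m\to i\infty$ gives $b=\sigma^2$. Uniqueness of Stieltjes transforms then gives $G=a\gamma H$.

Conversely, if $G=a\gamma H$, then (12) holds with $b=\sigma^2$, and ridge with $f=a\omega+\sigma^2$ attains $\mathcal R^*$. Since always $\mathcal R^*\le\mathcal R_{\rm ridge}$, this proves the claims about ridge.

**Step 2: $\mathcal R^*\ge\mathcal R_\infty$.** Take $\Sigma$ diagonal. Choose nonnegative continuous $g^{(k)}\to g$ in $L^1(H)$, and put $g_j=g^{(k)}(\ell_j)$. Let $k\to\infty$ slowly enough that the empirical law of $(\ell_j,g_j)$ converges, with its first moments, to the law of $(\ell,g(\ell))$ under $H$. Define

$$F=\sigma^2I+X\operatorname{diag}(g_j)X^\top/p,\qquad M=(F+\tau I)^{-1}.$$

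Apply (3) with population eigenvalues $\ell_jg_jN/p$ at $z=-\sigma^2-\tau$. It shows that $\operatorname{tr}M/N\to u$, where $u>0$ solves

$$\Phi(u):=u(\sigma^2+\tau)+\int\frac{\ell gu}{1+\ell gu/\gamma}\,dH=1 .$$

The function $\Phi$ is strictly increasing, and substitution gives

$$\Phi(\alpha/v^*)=1-\frac{\alpha}{v^*}\big(\mathcal R^*-\Lambda(v^*)\big).$$

By (5), $\mathcal R^*-\mathcal R_\infty$ therefore has the same sign as $u-\alpha/v^*$.

Let $\mu'$ and $c'\le c$ be defined as $\mu$ and $c$, with $gH$ in place of $G$. By (14) below, the spectral measure $h\mapsto\operatorname{tr}(h(K)F)/N$ converges to $\mu'$. For bounded continuous $h$,

$$\tau\|M-h(K)\|_F^2\le\operatorname{tr}M-2\operatorname{tr}h(K)+\operatorname{tr}\big(h(K)^2M^{-1}\big), \tag{13}$$

because the right side equals $\operatorname{tr}[(M-h(K))M^{-1}(M-h(K))]$. Divided by $N$, it converges to

$$u-2\int h\,d\nu+\int h^2\,d(\mu'+\tau\nu).$$

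The infimum of this expression over $h$ is $u-\int(c'+\tau)^{-1}d\nu$. Consequently,

$$u\ge\int\frac{d\nu}{c'+\tau}\ge\int\frac{d\nu}{c+\tau}=\frac{\alpha}{v^*},$$

which proves $\mathcal R^*\ge\mathcal R_\infty$.

**Step 3: The case of equality.** Suppose that $\mathcal R^*=\mathcal R_\infty$. Then both inequalities above are equalities. The second gives $c'=c$ $\nu$-almost everywhere, hence $G=gH$. The first, with (13), shows that $M$ is approximated arbitrarily well by functions of $K$ in normalized Frobenius norm. Writing $[A,B]=AB-BA$, we get $\|[M,K]\|_F=o_P(\sqrt N)$.

For fixed $t$, the matrix $\min(F,t)$ is a continuous function of $M$, and $0\preceq M\preceq I/\tau$. Polynomial approximation gives $\|[\min(F,t),K]\|_F=o_P(\sqrt N)$. Also,

$$\lim_{t\to\infty}\limsup_N\ \mathbb E\operatorname{tr}(F-tI)_+/N=0 .$$

To see this, split the uniformly integrable weights $g_j$ into a bounded part and a part of small mean, and use $\operatorname{tr}(A+B)_+\le\operatorname{tr}A_++\operatorname{tr}B$ for $B\succeq0$.

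Let $\varphi$ be continuous and $K_\varphi=X\varphi(\Sigma)X^\top/N$. The last two estimates and the moment bounds imply

$$N^{-1}\,\mathbb E\big\langle[F,K],[K_\varphi,K]\big\rangle\to0 .$$

We now compute this limit directly. Write the columns of $X$ as $\sqrt{\ell_j}\,z_j$ with standard Gaussian $z_j$. The matrices $[z_iz_i^\top,z_jz_j^\top]$, $i<j$, are uncorrelated, because each has conditional mean zero given either of its vectors. Each has expected squared Frobenius norm $(2+o(1))N^3$. The limit is therefore

$$\gamma\iint\ell^2\ell'^2\,\big(g(\ell)-g(\ell')\big)\big(\varphi(\ell)-\varphi(\ell')\big)\,dH(\ell)\,dH(\ell').$$

It vanishes for all continuous $\varphi$ only if $g$ is constant $H$-almost everywhere. So $G$ is a multiple of $H$.

**Step 4: The infinite pool.** Put $D=\alpha\sigma^2+(1-\alpha)v^*$. For every bounded continuous $h$, equation (4) gives

$$\frac D{v^*}\mathcal R^*=\int\frac{D\kappa}{D+\alpha\kappa}\,d\nu\le\int(1-h)^2\,d\mu_{\rm sig}+\frac{\rho D}{\gamma}\int_{(0,\infty)}h^2\,d\nu .$$

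Here we used $ab/(a+b)\le(1-h)^2a+h^2b$ with $a=\kappa$ and $b=D/\alpha$.

Let $\alpha\downarrow0$. Then $D/v^*\to1$, and the limiting value of $\|S-\Sigma\|$ is $O(\sqrt\gamma)$. Hence $\mu_{\rm sig}\to\ell\,G$ and $\gamma^{-1}\nu|_{(0,\infty)}\to H$ weakly. The limit $\bar{\mathcal R}$ of $\mathcal R^*(\alpha)$ thus satisfies

$$\bar{\mathcal R}\le\int(1-h)^2\ell\,dG+\rho(\sigma^2+\bar{\mathcal R})\int h^2\,dH .$$

Continuous functions are dense in $L^2(G+H)$, so the infimum of the right side is $\Lambda(\sigma^2+\bar{\mathcal R})$. Therefore $\bar{\mathcal R}\le\mathcal R_\infty$, and Step 2 gives equality. ∎

## E Technical Lemmas

**Lemma E.1 (Spectral measure of the labels).**

(a) Weakly in probability,

$$\sum_j\omega_jw_j^2\,\delta_{\omega_j}\to\mu_{\rm sig},\qquad \frac1N\sum_{j\le N}\xi_j^2\,\delta_{\omega_j}\to\mu:=\mu_{\rm sig}+\sigma^2\nu,$$

where $\mu_{\rm sig}$ has compact support and Stieltjes transform $\int\frac{\ell m}{1+\ell m}\,dG$. Moreover $\mu=c\nu+\mu_{\rm out}$, where the measure $\mu_{\rm out}$ vanishes on $\mathcal B\cup\{0\}$.

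(b) Let $J\subset\mathcal B$ be compact. Uniformly over intervals $I\subset J$ with $N^{-2/3}\le|I|\le2N^{-2/3}$,

$$\frac{\#\{j:\omega_j\in I\}}N=\nu(I)+o_P(|I|),\qquad \sum_{\omega_j\in I}\omega_jw_j^2=\int_I\kappa\,d\nu+o_P(|I|).$$

*Proof.* **Uniqueness.** For $\operatorname{Im}z\ge0$, equation (3) has at most one solution in $\mathbb C^+$. Indeed, put $\phi_u(\ell)=\ell u/(1+\ell u)$. Dividing (3) by a solution $u$ and taking imaginary parts gives $\gamma\int|\phi_u|^2dH\le1$. Subtracting the divided equations for two distinct solutions gives $\gamma\int\phi_u\phi_{u'}\,dH=1$. Hence $\int|\phi_u-\overline{\phi_{u'}}|^2dH=0$. This is impossible, because $\phi_u$ and $\phi_{u'}$ take values in $\mathbb C^+$.

**Resolvent identities.** Take $\Sigma$ diagonal, so that $X$ has columns $\sqrt{\ell_j}\,z_j$. Let $R=(K-z)^{-1}$ and $m_N=\operatorname{tr}R/N$. Subscripts on $R$ indicate deleted columns. The matrix $\Gamma=S(S-z)^{-1}=X^\top RX/N$ has trace $N(1+zm_N)$. By the Sherman–Morrison formula,

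$$\Gamma_{jj}=\frac{\ell_jt_j}{1+\ell_jt_j},\qquad \Gamma_{ij}=\frac{\sqrt{\ell_i\ell_j}\;z_i^\top R_{ij}z_j/N}{(1+\ell_it_i)(1+\ell_jt_{ij})}\quad(i\ne j),$$

where $t_j=z_j^\top R_jz_j/N$ and $t_{ij}=z_j^\top R_{ij}z_j/N$.

Let $J'\subset\mathcal B$ be a compact neighborhood of $J$, and let

$$\mathcal D=\{z:\operatorname{Re}z\in J',\ N^{-3/4}\le\operatorname{Im}z\le1\}.$$

Each of these resolvents satisfies $\|R\|_F^2=\operatorname{Im}\operatorname{tr}R/\operatorname{Im}z$, and deleting a column changes its trace by at most $1/\operatorname{Im}z$. The Hanson–Wright inequality gives

$$|t_j-m_N|+|t_{ij}-m_N|+|z_i^\top R_{ij}z_j|/N\le N^{-0.1}(1+|m_N|)$$

with failure probability smaller than any power of $N$. When $\max_j\|z_j\|^2\le2N$, all terms are $N^C$-Lipschitz in $z$. A union bound over a grid therefore makes this estimate simultaneous for all $i\ne j$ and $z\in\mathcal D$.

**Continuation toward the real axis.** On the compact set $\{\operatorname{Re}z\in J',\ 0\le\operatorname{Im}z\le1\}$, the function $m$ is continuous and $\operatorname{Im}m\ge2\delta_0>0$. Fix $\delta\in(0,\delta_0)$. By uniqueness and compactness,

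$$\Big|1+zu-\gamma\int\phi_u\,dH\Big|$$

is bounded away from zero for $z$ in this set and $|u-m(z)|=\delta$.

If $|m_N(z)-m(z)|=\delta$ at some $z\in\mathcal D$, summing the formula for $\Gamma_{jj}$ shows that this quantity is $o(1)$ at $u=m_N(z)$. So, with probability tending to one, there is no such $z$. At $\operatorname{Im}z=1$ we have $m_N\to m$ uniformly. By continuity along vertical segments, $|m_N-m|<\delta$ on $\mathcal D$. Thus, uniformly on $\mathcal D$,

$$\max_j|\Gamma_{jj}-\phi_m(\ell_j)|=o_P(1),\qquad \max_{i\ne j}|\Gamma_{ij}|=O_P(N^{-0.1}). \tag{14}$$

The same estimates hold at each fixed $z\in\mathbb C^+$, where $m_N\to m$ is already known.

Flipping column signs preserves the law of $X$ and every $|\Gamma_{ij}|$. Hanson–Wright for random signs gives

$$\Big|\sum_{i\ne j}\beta_i\beta_j\Gamma_{ij}\Big|\le N^{0.01}\|\beta\|^2\max_{i\ne j}|\Gamma_{ij}|$$

at all grid points, with probability tending to one. Hence $\beta^\top\Gamma\beta\to\int\phi_m\,dG$ in probability, uniformly on $\mathcal D$ and at each fixed $z$.

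**Part (a).** The function $\beta^\top\Gamma\beta$ is the Stieltjes transform of $\sum_j\omega_jw_j^2\delta_{\omega_j}$, which gives the first limit. The second follows from (7), since the cross term and the noise fluctuations have variance $O(1/N)$. Stieltjes inversion gives $\mu_{\rm sig}=\kappa\nu$ on $\mathcal B$. Finally, $\mu_{\rm sig}([0,\delta))\le\delta\,G(\mathbb R)$, so $\mu_{\rm sig}$ has no atom at zero.

**Part (b).** Let $\varpi$ be either of the two empirical measures in (b), and let $P$ be the Poisson kernel of width $\epsilon_N=N^{-3/4}$. We have shown that $P*\varpi$ converges uniformly on $J'$ to the claimed density. In particular, subintervals of $J'$ of length $\epsilon_N$ have $\varpi$-mass $O_P(\epsilon_N)$, uniformly. Since

$$|P*\mathbf 1_I-\mathbf 1_I|(\omega)\le\frac{C\epsilon_N}{\epsilon_N+\operatorname{dist}(\omega,\partial I)},$$

we obtain $\big|\varpi(I)-\int_IP*\varpi\big|=O_P(\epsilon_N\log N)=o_P(|I|)$. ∎

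**Lemma E.2 (Error of Gaussian interpolation).** Let $f$ take values in a compact subset of $(0,\infty)$.

(a) If $f$ is $\nu$-almost everywhere continuous, then $\operatorname{tr}\operatorname{Sch}(f)/|U|\to v(f)$ in probability.

(b) If $f$ is continuous, then $\mathbb E\|\hat y^f-y_U\|^2/|U|\to\mathcal E(f)$.

*Proof.* Block inversion gives

$$\operatorname{Sch}(f)=\big((F^{-1})_{UU}\big)^{-1},\qquad y_U-\hat y^f=\operatorname{Sch}(f)\,(F^{-1}y)_U .$$

Put $f_j=f(\omega_j)$ and $D=\operatorname{diag}(1/f_j)$. Let $Z$ consist of the columns of $W^\top$ indexed by $U$, and let $P=Z(Z^\top DZ)^{-1}Z^\top D$. Then

$$\|y_U-\hat y^f\|=\|P\xi\|,\qquad \operatorname{tr}\operatorname{Sch}(f)=\operatorname{tr}(PD^{-1})=\operatorname{tr}(PD^{-1}P^\top). \tag{15}$$

The projection $P$ has trace $|U|$ and norm at most $(\max f/\min f)^{1/2}$. It depends on $Z$ only through its column space. We may therefore take $Z$ to have independent standard Gaussian rows $z_j\in\mathbb R^{|U|}$, independent of $(\omega,\xi)$.

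Let $M=Z^\top DZ$, $M_j=M-z_jz_j^\top/f_j$ and $t_j=z_j^\top M_j^{-1}z_j$. Let $Z_{-j}$ be $Z$ without row $j$. The Sherman–Morrison formula gives

$$P_{jj}=\frac{t_j}{f_j+t_j},\qquad \|Pe_j\|^2=\frac{t_j^2+\|Z_{-j}M_j^{-1}z_j\|^2}{(f_j+t_j)^2}.$$

Since $|U|/N\to1-\alpha<1$, with probability tending to one the eigenvalues of $M/N$ and of all $M_j/N$ lie in a fixed compact subset of $(0,\infty)$. Both quadratic forms in $z_j$ then have matrices of norm $O(1/N)$. By Hanson–Wright, they are uniformly within $o_P(1)$ of their traces. Restoring row $j$ changes these matrices by bounded rank, and so changes the traces by $O(1/N)$.

There are thus random numbers $\tau_N$ and $A_N$, independent of $j$, such that uniformly in $j$

$$P_{jj}=\frac{\tau_N}{f_j+\tau_N}+o_P(1),\qquad \|Pe_j\|^2=\frac{A_N}{(f_j+\tau_N)^2}+o_P(1).$$

The identity $\operatorname{tr}P=|U|$ gives $\tau_N\to\tau=\tau(f)$. Then $\operatorname{tr}(PD^{-1})/N\to\alpha\tau$, which proves (a). The last equality in (15) gives

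$$A_N\to\alpha\tau\Big/\int f(f+\tau)^{-2}\,d\nu .$$

By invariance under row sign changes, $\mathbb E[P^\top P\mid\omega,\xi]$ is diagonal. Hence $\mathbb E\|P\xi\|^2=\mathbb E\sum_j\xi_j^2\|Pe_j\|^2$. Part (b) follows from Lemma E.1(a) and the moment bounds. ∎

**Lemma E.3 (Approaching the optimal profile).** Suppose that $f_k\ge\sigma^2$, that $f_k\to c$ $\nu$-almost everywhere, and that $f_k\to\infty$ $\mu_{\rm out}$-almost everywhere. Then $\mathcal E(f_k)\to v^*$. Such a sequence exists with every $f_k$ bounded and continuous.

*Proof.* Dominated convergence gives $\tau(f_k)\to\tau(c)$. It also shows that both integrals in $\mathcal E(f_k)$ tend to $\int c\,(c+\tau(c))^{-2}d\nu$. For existence, take the function equal to $1/c$ on $\mathcal B\cup\{0\}$ and to zero elsewhere. Approximate it $(\nu+\mu)$-almost everywhere by continuous functions with values in $[1/(k\sigma^2),1/\sigma^2]$, and take reciprocals. ∎

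**Lemma E.4 (Validation).** Let $\mathcal V\subset\mathbb R^p$ be a subspace of dimension $d$, independent of $h>d+1$ labeled points. Put $R_{\mathcal V}=\min_{b\in\mathcal V}\mathcal R(b)\le\beta^\top\Sigma\beta$. The least-squares fit $\hat\beta$ over $\mathcal V$ on these points satisfies

$$\mathbb E[\mathcal R(\hat\beta)\mid\mathcal V]=R_{\mathcal V}+(\sigma^2+R_{\mathcal V})\frac d{h-d-1}.$$

*Proof.* Let $b^*$ attain $R_{\mathcal V}$. The residual $y-x^\top b^*$ has variance $\sigma^2+R_{\mathcal V}$ and is uncorrelated with $x^\top b$ for every $b\in\mathcal V$. By joint Gaussianity it is independent of these variables. In a $\Sigma$-orthonormal basis of $\mathcal V$, we thus have a well-specified regression on $d$ standard Gaussian covariates. The claim follows because the inverse Wishart matrix has expected trace $d/(h-d-1)$. ∎
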